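\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Irreducible elliptic operators and the limits of Kolmogorov's theorem for Harmonic Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be an elliptic operator of order $2p$ with constant coefficients in $n\ge2$ variables. Kounchev proposed to extend Kolmogorov's theorem on widths to the set $K_p^*=\{u:\|Lu\|_{L_2(D)}\le1\}$ by approximating with solution spaces of products of $M$ second order elliptic operators, the First Kind spaces. We prove two results on the reach of this theory.

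1. If the polynomial $L$ has an irreducible factor of degree at least three, then no product of second order elliptic operators with smooth variable coefficients annihilates all solutions of $Lu=0$, even locally. Hence all First Kind Harmonic Widths of $K_p^*$ are infinite. This applies to $\Delta^2+\partial_1$ and to the generic operator of order at least four.

2. Suppose that $L$ is real, that $D$ is smooth, and that the factors are real and smooth up to $\partial D$. Then the widths of the part of $K_p^*$ lying in the unit ball are at least $c^M$, and their $M$-th roots converge to $c$. Here $c<1$ is a Chebyshev type constant of the principal symbol of $L$. It vanishes exactly when this symbol is a product of real quadratic forms.

\textbf{MSC2020:} 41A46, 35J30, 35J40, 16S32.

\textbf{Keywords:} Harmonic Widths, Multidimensional Chebyshev spaces, factorization of differential operators, Blaschke products.
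\end{abstract}

\section{Introduction}

In one variable every linear differential operator is locally a product of first order operators. This factorization, studied by P\'olya \cite{Po}, underlies the theory of Chebyshev systems. Kounchev \cite{K1} took it as the model for an approximation theory in a bounded domain $D\subset\R^n$. There the finite-dimensional subspaces are replaced by the \emph{First Kind spaces} $X_M$ of \emph{Harmonic Dimension} $M$. These are the solution spaces of products
\begin{equation}\label{P}
P=Q_M\frac1{\rho_M}\cdots Q_1\frac1{\rho_1}
\end{equation}
of second order elliptic operators $Q_j$ with weights $\rho_j$. The \emph{Harmonic Width} $\hd_{M,N}(K)$ measures how well a set $K$ can be approximated by the sum of such a space and a space of dimension $N$.

The main result of \cite{K1}, Theorem 23, concerns
\[
K_p^*=\{u\in H^{2p}(D):\|Lu\|_{L_2(D)}\le1\},
\]
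where $L$ is an elliptic operator of order $2p$ with constant coefficients. It states that $\hd_{M,N}(K_p^*)=\infty$ for $M<p$. For $M=p$ it states that the width is finite and, as in Kolmogorov's theorem \cite{Ko}, is attained by the solution space $\widetilde X_p$ of $L$ together with $N$ eigenfunctions.

The argument in \cite{K1} identifies $\widetilde X_p$ as the only possible competitor, but it does not examine whether $\widetilde X_p$ is of First Kind. When $L$ does not split into constant coefficient factors, one could still hope to cover $\widetilde X_p$ by using variable coefficients and more than $p$ factors. Our first result rules this out.

\begin{theorem}\label{T1}
Let $n\ge2$, and let $L$ be an elliptic operator with constant coefficients. Suppose that the polynomial $L(\xi)$ has an irreducible factor over $\C$ of degree at least $3$. On a nonempty open set $G$, let $P$ be a finite product of second order operators with smooth complex coefficients whose principal symbols are nondegenerate quadratic forms.

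Then $P$ maps the solutions of $Lu=0$ in $\R^n$ onto an infinite-dimensional space of functions on $G$. Consequently, in every bounded domain,
\[
\hd_{M,N}(K_p^*)=\infty\qquad\text{for all }M\ge1,\ N\ge0 .
\]
\end{theorem}

The hypothesis holds for the generic operator of order $2p\ge4$. It also holds for $\Delta^2+\partial_1$, whose principal part does factor. Thus the second assertion of \cite[Theorem 23]{K1} needs a factorization hypothesis, and raising the Harmonic Dimension does not replace it. The version in \cite{K2}, where arbitrary elliptic operators of order $2p$ compete, is not affected.

The widths in Theorem \ref{T1} are infinite because $K_p^*$ is unbounded. We therefore also study the \emph{truncated ellipsoid}
\[
K_p^\circ=\{u\in K_p^*:\|u\|_{L_2(D)}\le1\}.
\]
Let $L$ be real, with principal part $L_0$. For a unit vector $\nu\in\R^n$ define the compact set
\[
\Sigma_\nu=\{(\xi,\lambda)\in\R^n\times\C:\ \xi\perp\nu,\ |\xi|=1,\ \re\lambda>0,\ L_0(i\xi-\lambda\nu)=0\}.
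\]
For a positive definite real quadratic form $q$ there is a unique $\mu=\mu_q(\nu,\xi)$ with $\re\mu>0$ such that
\begin{equation}\label{mu}
q(i\xi-\lambda\nu)=q(\nu)(\lambda-\mu)(\lambda+\bar\mu).
\end{equation}
We put
\begin{equation}\label{c}
c(L)=\sup_{|\nu|=1}\ \inf_{m\ge1}\ \inf_{q_1,\dots,q_m}\ \max_{(\xi,\lambda)\in\Sigma_\nu}\ \prod_{j=1}^m\left|\frac{\lambda-\mu_{q_j}}{\lambda+\bar\mu_{q_j}}\right|^{1/m},
\end{equation}
where the $q_j$ run over positive definite real forms.

\begin{theorem}\label{T2}
Let $n\ge2$, let $D$ be a bounded domain with smooth boundary, and let $L$ be a real elliptic operator of order $2p$ with constant coefficients. Take the widths over First Kind spaces whose coefficients and weights are real and smooth up to $\partial D$. Then:
\begin{enumerate}
\item $\hd_{M,N}(K_p^\circ)\ge c(L)^M$ for all $M\ge1$ and $N\ge0$.
\item $\lim_{M\to\infty}\hd_{M,N}(K_p^\circ)^{1/M}=c(L)$, uniformly in $N\ge0$.
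\item $c(L)<1$. Moreover, $c(L)=0$ if and only if $L_0$ is a product of real quadratic forms.
\end{enumerate}
\end{theorem}

The rate does not depend on the domain. For $n\ge3$ and $p\ge2$ the generic $L_0$ is irreducible, and then the unit ball of $\widetilde X_p$ keeps a fixed positive distance from all First Kind spaces of Harmonic Dimension $p$; see the proof of Proposition \ref{Plow}. So the density of piecewise Chebyshev spaces on an interval, \cite[Theorem 3]{K1}, does not carry over to these solution spaces.

Let us describe the earlier work. The papers \cite{K1,K2} treat $M\le p$. The question of which operators divide a product of operators of lower order belongs to the theory of generalized factorization of Tsarev \cite{Ts} and of Cassidy and Singer \cite{CS}. For operators in the plane with simple characteristics, Grigoriev and Schwarz \cite{GS1,GS2} proved that there are only finitely many factorizations and finitely many maximal non-holonomic overideals. For repeated characteristics, \cite{GS2} treats order two and, in part, order three.

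Repeated characteristics are the main difficulty in Theorem \ref{T1}, because the principal symbol then gives no obstruction. From \cite{Gr,GS2} we borrow the device of inverting the operators in $n-1$ variables. We combine it with a limit along complex null directions. This limit is modelled on Borel's fixed point theorem and on the linearization of flows by pseudo-differential operators in Sato's theory \cite{SW}.

Theorem \ref{T2} uses two known ideas. One is the principle that boundary symbols determine norms modulo compact operators \cite{BM}. The other is the M\"untz--Sz\'asz distance formula. We prove the forms of both that we need.

\section{Plan of the paper}

Sections \ref{Sw} and \ref{Sbvp} recall the definitions and the facts on elliptic problems which we use. Section \ref{Salg} proves Theorem \ref{T1}. Section \ref{Slayer} reduces the approximation of $K_p^\circ$ to Blaschke products on the boundary, and Section \ref{Srate} deduces Theorem \ref{T2}. A localization argument is left to the Appendix.

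\section{Harmonic Widths -- a reminder}\label{Sw}

Functions are complex valued, and $\|\cdot\|$ is the $L_2$ norm. In \cite[Definition 14]{K1} the operators $Q_j$ in \eqref{P} are uniformly strongly elliptic and satisfy the maximum principle. The weights $\rho_j$ are smooth. They may vanish only on the interfaces of a finite partition of $D$ into piecewise smooth subdomains, and not on $\partial D$. The space $X_M$ consists of the functions $u\in H^{2M}(D)$ with $Pu=0$ in each subdomain. Following \cite[Definition 22]{K1}, we put
\[
\dist(X,K)=\sup_{u\in K}\inf_{v\in X}\|u-v\|,\qquad
\hd_{M,N}(K)=\inf_{X_M,F_N}\dist(X_M+F_N,K),
\]
where $\dim F_N=N$.

For the lower bounds we need only one property of these spaces. Every element of the $L_2$-closure of $X_M$ satisfies $Pu=0$, in the sense of distributions, on the open set where no $\rho_j$ vanishes. In the setting of Theorem \ref{T2} this set contains a collar of $\partial D$.

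For the upper bounds we use only positive weights and real operators $Q_j$ without lower order terms. These satisfy all requirements of \cite{K1}, with the trivial partition.

\section{A reminder on Elliptic Boundary Value Problems}\label{Sbvp}

Let $\partial D$ be smooth, and let $d(x)$ be the distance from $x$ to $\partial D$. For an operator $A$ we denote by $X_A$ the space of all solutions of $Au=0$ in $L_2(D)$.

\begin{proposition}\label{Pell}
Let $A$ be a real elliptic operator of order $m$ with coefficients in $C^\infty(\overline D)$ which maps $C^\infty(\overline D)$ onto itself.
\begin{enumerate}
\item $\|\varphi\|_{H^m}\le C\|A^*\varphi\|$ for $\varphi\in H_0^m(D)$, and $X_A^\perp=A^*H_0^m(D)$.
\item Let $u\in H^m(D)$, and let $w$ be its projection onto $X_A^\perp$. Then
\[
\|w\|_{H^m}\le C\|Au\|,\qquad\|w\|\le C\|d^mAu\|.
\]
If $u\in C^\infty(\overline D)$, then $w\in C^\infty(\overline D)$.
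\end{enumerate}
In particular, the solutions in $C^\infty(\overline D)$ are dense in $X_A$.
\end{proposition}

\begin{proof}
Surjectivity of $A$ makes $A^*$ injective on $H_0^m(D)$. The elliptic estimate and compactness then give item 1.

In item 2 we have $w=A^*\psi$, where $\psi\in H_0^m(D)$ solves the Dirichlet problem $AA^*\psi=Au$. Regularity up to the boundary \cite[Chapter 2]{LM} gives the first bound and the smoothness. The second bound follows from $\|w\|^2=\langle Au,\psi\rangle$, Hardy's inequality $\|d^{-m}\psi\|\le C\|\psi\|_{H^m}$, and item 1.
\end{proof}

The proposition applies to $L$, by convolution with a fundamental solution. It also applies to a product of real second order elliptic operators without lower order terms. Indeed, solving the Dirichlet problems for the factors in turn gives a right inverse which is bounded in $L_2(D)$ and preserves $C^\infty(\overline D)$.

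We also need the distance formula on the half-line. Write $Z=-d/dt$.

\begin{lemma}\label{Lhalf}
Let $\re\mu_j>0$, let $E\subset L_2(0,\infty)$ be the kernel of $\prod_j(Z-\mu_j)$, and put
\begin{equation}\label{B}
B(\lambda)=\prod_j\frac{\lambda-\mu_j}{\lambda+\bar\mu_j}.
\end{equation}
Then $\dist(v,E)=\|B(Z)v\|$ for every exponential polynomial $v\in L_2(0,\infty)$. In particular, $\dist(e^{-\lambda t},E)=|B(\lambda)|\,\|e^{-\lambda t}\|$ for $\re\lambda>0$.
\end{lemma}

\begin{proof}
The operator $S_\mu w=w-2\re\mu\int_0^te^{-\mu(t-s)}w(s)\,ds$ multiplies the Laplace transform by a Blaschke factor. Hence it is an isometry. Its adjoint is $(Z-\mu)(Z+\bar\mu)^{-1}$, which has a one-dimensional kernel.

It follows that $S=\prod_jS_{\mu_j}$ is an isometry with $S^*=B(Z)$. The kernel of $S^*$ contains $E$ and has dimension at most $\dim E$, so it equals $E$. Therefore $SS^*$ is the projection onto $E^\perp$.
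\end{proof}

\section{Irreducible operators have infinite Harmonic Widths}\label{Salg}

Let $\F$ be the field of fractions of $\C[[x_1,\dots,x_n]]$, and let $\cD=\F[\partial_1,\dots,\partial_n]$. Fix an irreducible polynomial $f$ of degree $d$. Put $V=\{f=0\}\subset\C^n$ and $R=\C[\xi]/(f)$.

When coefficients are written on the left, the module $\cM=\cD/\cD f(\partial)$ becomes $\F\otimes_\C R$, with the action
\begin{equation}\label{act}
\partial_i\cdot m=\frac{\partial m}{\partial x_i}+m\xi_i .
\end{equation}
An element $m$ stands for the family $m(x,\xi)e^{x\cdot\xi}$, $\xi\in V$. Multiplication by $h\in R$ commutes with $\cD$. It is injective for $h\ne0$, since $\F\otimes R$ is a domain.

A \emph{frame} is a system of complex linear coordinates $(y,x_2,\dots,x_n)$, with dual variables $(\eta,\xi_2,\dots,\xi_n)$, in which $s:=\deg_\eta f\ge1$. It is \emph{noncharacteristic} if $s=d$. Given a frame, the ring $\cA=\F[\partial_2,\dots,\partial_n]$ is a Noetherian domain and has a skew field of fractions $\cK$. The space
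\[
\cK\otimes_\cA\cM=\cK[\partial_y]/\cK[\partial_y]f
\]
has dimension $s$ over $\cK$.

The \emph{rank} of a $\cD$-submodule $W\subset\cM$ is $\dim_\cK\cK\otimes_\cA W$. Its \emph{saturation} is
\[
\{m\in\cM:\ am\in W\text{ for some nonzero }a\in\cA\}.
\]
This is the preimage of $\cK\otimes W$ in $\cM$, so it is a $\cD$-submodule of the same rank. We call $W$ \emph{full} if its rank is $s$. Equivalently, $\cM/W$ is a torsion module over $\cA$.

\begin{lemma}\label{Lfull}
\begin{enumerate}
\item A nonzero submodule which is stable under multiplication by all linear forms in $\xi$ is full in every frame.
\item In every frame, $\cM$ has no $\cA$-torsion.
\item A submodule which is full in one frame is full in every frame.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} By \eqref{act}, such a submodule is stable under differentiation of the coefficients. Fix a $\C$-basis of $R$. Take a nonzero element of the submodule with the fewest nonzero coordinates, and normalize one coordinate to be $1$. Its derivatives have fewer nonzero coordinates, so they vanish. Hence it is an element $h\in R$. The submodule contains $\cD\cdot h=\cM h\cong\cM$, and so it is full.

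\textbf{(2)} The torsion submodule is stable under multiplication by $R$ and has rank $0$. By item 1 it is zero.

\textbf{(3)} Let $W$ be full in one frame, and put
\[
W_j=\{m:\ m\xi^\alpha\in W\text{ for all }|\alpha|\le j\}.
\]
The module $\cM/W_j$ embeds in a finite sum of copies of $\cM/W$. So it is torsion in that frame, and $W_j\ne0$.

In a second frame the ranks of the $W_j$ are positive, by item 2, and nonincreasing. Thus for large $j$ all $W_j$ have the same saturation. Since $W_{j+1}\xi_i\subset W_j$, this saturation is stable under all linear forms. By item 1 it is full, and therefore so is $W\supset W_j$.
\end{proof}

We call a submodule \emph{thin} if it is neither zero nor full. By Lemma \ref{Lfull} this notion does not depend on the frame.

In a given frame, divide $f$ by its leading coefficient in $\eta$ to obtain
\[
\eta^s+\sum_{j<s}c_j(\xi_2,\dots,\xi_n)\,\eta^j .
\]
We call the frame \emph{bounded} if each $c_j$, as a rational function of $\xi_2$ over $\C(\xi_3,\dots,\xi_n)$, has the form $\gamma_j+O(1/\xi_2)$ with $\gamma_j\in\C$. The next proposition is the central step. It allows a thin submodule to be replaced by one that is invariant under translation in $y$.

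\begin{proposition}\label{Pdeg}
Let $(y,x_2,\dots,x_n)$ be a bounded frame, and let $W$ be thin. Then there is a thin submodule $W'$ such that $W'\eta\subset W'$, and $W'\ell\subset W'$ for every linear form $\ell$ with $W\ell\subset W$.
\end{proposition}

\begin{proof}
Passing to the saturation preserves thinness and stability under $\ell$. So we assume that $W$ is saturated. Let $R_k\subset R$ be the image of the polynomials of degree at most $k$, and put $\cM_k=\F\otimes R_k$. Let $\F_0=\{t\in\F:\partial t/\partial y=0\}$, and let $\F_1\subset\F$ be the field generated over $\F_0$ by $y$ and all $e^{by}$, $b\in\C$.

\textbf{(1)} \emph{Each space $W\cap\cM_k$ has a basis in $\F_1\otimes R_k$.}

For a differential subfield $\F'\subset\F$, consider the skew field of formal pseudo-differential operators
\[
\Psi(\F')=\F'((\partial_n^{-1}))\cdots((\partial_3^{-1}))((\partial_2^{-1})),
\]
with coefficients written on the left. Then $\Psi=\Psi(\F)$ contains $\cK$, and commutation with $\partial_y$ differentiates the coefficients. The module $\cM$ embeds in $\Psi[\partial_y]/\Psi[\partial_y]f$. Since $W$ is saturated, $W=\cM\cap\Psi W$.

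The column $e=(1,\partial_y,\dots,\partial_y^{s-1})^T$ is a $\Psi$-basis, and $\partial_ye=\Gamma e$, where $\Gamma$ is the companion matrix of the $c_j$. As the frame is bounded,
\[
\Gamma=\Gamma_0+\sum_{j\ge1}\Gamma_j\partial_2^{-j},
\]
where $\Gamma_0$ is a constant matrix and the $\Gamma_j$ are rational in $\partial_3,\dots,\partial_n$.

We solve $\partial Y/\partial y=-Y\Gamma$ by a series $Y=\sum_{j\ge0}Y_j\partial_2^{-j}$. Take $Y_0=e^{-y\Gamma_0}$, and for $j\ge1$ solve
\[
Y_j'+Y_j\Gamma_0=-\sum_{i<j}Y_i\Gamma_{j-i},\qquad Y_j(0)=0 .
\]
Note that $y$ commutes with $\partial_2,\dots,\partial_n$. Every $Y_j$ is an exponential polynomial in $y$ whose coefficients are rational in $\partial_3,\dots,\partial_n$. Thus $Y\in GL_s(\Psi(\F_1))$, and $Ye$ is a basis annihilated by $\partial_y$.

The subspace $\Psi W$ is stable under $\partial_y$. Take its basis in reduced echelon form with respect to $Ye$. Applying $\partial_y$ to a basis vector gives a vector of $\Psi W$ all of whose pivot coordinates vanish, so it gives zero. Hence the entries of this basis lie in $\Psi(\F_0)$. It follows that $\Psi W$ is the kernel of a left $\Psi$-linear map $\Lambda$ whose matrix in the basis $e$ has entries in $\Psi(\F_1)$.

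Let $r_a$ be a $\C$-basis of $R_k$. The coordinates of $r_a$ in the basis $e$ have constant coefficients, so $\Lambda r_a$ has entries in $\Psi(\F_1)$. For $t_a\in\F$, the element $\sum t_ar_a$ lies in $W$ exactly when $\sum t_a\Lambda r_a=0$. Comparing coefficients, we obtain a system of linear equations for the $t_a$ with coefficients in $\F_1$. This proves the claim.

\textbf{(2)} \emph{The limit $y\to\infty$.}

The monomials $y^ae^{by}$ are linearly independent over $\F_0$. Order them lexicographically by $(\re b,\im b,a)$. The exponent of the largest monomial defines a degree on exponential polynomials over $\F_0$. It is additive on products, so it extends to $\F_1$.

Let $\cO$ be the valuation ring of elements of degree $\le0$, and let $\mathfrak m$ be its maximal ideal. Then $\cO=\F_0\oplus\mathfrak m$. No partial derivative raises the degree of an exponential polynomial. By the quotient rule the same holds in $\F_1$. Thus the reduction $\cO\to\F_0$ commutes with all partial derivatives.

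Let $W'_k\subset\cM_k$ be the $\F$-span of the reductions of the elements of $W\cap(\cO\otimes R_k)$. Start from a basis as in step (1), and perform Gaussian elimination, always pivoting on an entry of largest degree. This gives a basis with entries in $\cO$ which contains an identity block. Therefore
\begin{equation}\label{dim}
\dim_\F W'_k=\dim_\F(W\cap\cM_k).
\end{equation}

We have $W'_k\subset W'_{k+1}$ and $\partial_i\cdot W'_k\subset W'_{k+1}$ for every coordinate. So $W'=\bigcup_kW'_k$ is a nonzero submodule. It inherits stability under $\ell$. It is spanned by elements $m$ whose coefficients do not depend on $y$, and for these $m\eta=\partial_y\cdot m$ by \eqref{act}. Hence $W'\eta\subset W'$.

\textbf{(3)} \emph{$W'$ is not full.}

We now use a noncharacteristic frame. Let $\cA_k$ be the space of operators in $\cA$ of order at most $k$. With $N_k=k^{n-1}/(n-1)!$ we have
\[
\dim\cA_k=N_k+O(k^{n-2}),\qquad\dim\cM_k=dN_k+O(k^{n-2}).
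\]
Since $W$ is not full, its saturation does not contain $1$. So $W\cap(\cA\cdot1)=0$, and \eqref{dim} gives
\[
\dim W'_k\le(d-1)N_k+O(k^{n-2}).
\]

If $W'$ were full, some $W'_{k_0}$ would contain $d$ elements independent over $\cA$. Then $\dim W'_{k+k_0}\ge d\dim\cA_k$ for all $k$, which contradicts the last bound.
\end{proof}

\begin{theorem}\label{Talg}
Let $d\ge3$. Let $Q$ be a second order operator with coefficients in $\C[[x]]$ whose principal symbol $q$ at $x=0$ is nondegenerate. If $T\in\C[[x]]\otimes R$ and $Q\cdot T=0$ in $\cM$, then $T=0$.
\end{theorem}

\begin{proof}
Suppose that $T\ne0$.

\textbf{(1)} We first show that
\begin{equation}\label{est}
|q(\xi)|\le C(1+|\xi|)\qquad\text{for }\xi\in V .
\end{equation}
Let $Q_0(x,\xi)$ be the principal symbol of $Q$. By \eqref{act}, the equation $Q\cdot T=0$ expresses $Q_0(\cdot,\xi)T(\cdot,\xi)$, for $\xi\in V$, as a linear combination of derivatives of $T(\cdot,\xi)$. The coefficients of this combination have degree at most one in $\xi$.

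All series which occur here lie in fixed finite-dimensional subspaces of $\C[[x]]$, on which we choose norms. Since $\C[[x]]$ has no zero divisors, compactness gives $\|gh\|\ge\kappa\|g\|\|h\|$ on these subspaces, with $\kappa>0$. Hence
\[
\kappa\,\|Q_0(\cdot,\xi)\|\,\|T(\cdot,\xi)\|\le C(1+|\xi|)\,\|T(\cdot,\xi)\| .
\]
The points with $T(\cdot,\xi)\ne0$ are dense in the irreducible variety $V$. Evaluation at $x=0$ now gives \eqref{est}.

\textbf{(2)} Let $\zeta\ne0$ be a null vector of $q$, and let $\eta=q(\zeta,\cdot)$ be the associated linear form. There are coordinates in which
\[
q=\eta\xi_2+q'(\xi_3,\dots,\xi_n).
\]
We claim that they form a bounded frame.

Suppose that $f$ does not depend on $\eta$. Letting $\eta\to\infty$ in \eqref{est}, we find that $\xi_2$ is bounded on $V$. Then $\xi_2$ is constant on $V$, and $d=1$. This is excluded, so we have a frame.

Now fix a generic point $(\xi_3,\dots,\xi_n)$ and let $\xi_2\to\infty$. By \eqref{est}, all roots $\eta$ of $f$ satisfy $\limsup|\eta|\le C'$, where $C'$ does not depend on the point. So each $c_j$ is finite at $\xi_2=\infty$. Its value there is a bounded rational function of $\xi_3,\dots,\xi_n$, and hence a constant.

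\textbf{(3)} Choose a frame which is noncharacteristic for both $f$ and $q$. In it,
\[
W=\cD\cdot T=\cA\cdot T+\cA\partial_y\cdot T
\]
has rank at most $2<d$. So $W$ is thin.

Since $n\ge2$ and $q$ is nondegenerate, the forms $\eta$ from step (2) span all linear forms. Apply Proposition \ref{Pdeg} successively to $n$ independent ones. We obtain a thin submodule which is stable under all linear forms. This contradicts Lemma \ref{Lfull}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $f$ be an irreducible factor of $L$ of degree at least $3$. The functions $e_\xi=e^{x\cdot\xi}$, $\xi\in V$, solve $Lu=0$.

\textbf{(1)} Suppose that the functions $Pe_\xi$ span a finite-dimensional space on $G$, with basis $g=(g_1,\dots,g_r)$. Let $j$ be the least integer such that the vectors $g,\partial_2g,\dots,\partial_2^jg$ are linearly dependent at every point of $G$. Near some point, which we take as the origin, the first $j$ of them are independent. So there is a monic operator $a$ in $\partial_2$, with smooth coefficients near the origin, such that $aPe_\xi=0$ for all $\xi\in V$.

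Passing to Taylor series, we obtain $aP\cdot1=0$ in $\cM$. Since $L$ is elliptic, $f$ depends on $\xi_1$, and so the original coordinates form a frame. By Lemma \ref{Lfull}, $P\cdot1=0$. On the other hand, Theorem \ref{Talg}, applied to the factors of $P$ one after another, gives $P\cdot1\ne0$. This proves the first assertion.

\textbf{(2)} Suppose that $\dist(X_M+F_N,K_p^*)<\infty$. The set $K_p^*$ contains all multiples of every $e_\xi$. Hence $e_\xi\in\overline{X_M}+F_N$.

Choose a ball $G\subset D$ on which no weight vanishes. There each factor $Q_j\rho_j^{-1}$ has smooth coefficients and a nondegenerate principal symbol. All $Pe_\xi$ lie in the finite-dimensional space of distributions $PF_N$. This contradicts step (1).
\end{proof}

\begin{remark}
1. The proof is local and does not use the maximum principle. It also covers the Second Kind spaces of \cite{K1}, which are subspaces of First Kind spaces.

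2. The polynomial of $\Delta^2+\partial_1$ is irreducible. It suffices to check this on the plane $\xi_3=\dots=\xi_n=0$. With $u=\xi_1+i\xi_2$ and $w=\xi_1-i\xi_2$ it becomes $u^2w^2+(u+w)/2$. As a polynomial in $u$ it has coprime coefficients, and its discriminant $\frac14-2w^3$ is not a square.

3. The degree $3$ cannot be lowered. Let $L$ be a product of real second order operators with constant coefficients. On a small domain each factor has a positive solution $\rho_j$. It can then be written as $Q_j\rho_j^{-1}$, where $Q_j$ has no term of order zero. So $\widetilde X_p$ is of First Kind, and $\hd_{p,N}(K_p^*)$ is finite.
\end{remark}

\section{Boundary layers and Blaschke products}\label{Slayer}

From now on we work under the hypotheses of Theorem \ref{T2}. Let $P$ be as in \eqref{P}. Let $x_0\in\partial D$ have inner normal $\nu$, and let $\xi\perp\nu$ be a unit vector.

Denote by $q_j$ the principal symbol of $Q_j$ at $x_0$, with the sign chosen to make it positive definite. Let $B$ be the product \eqref{B} with $\mu_j=\mu_{q_j}(\nu,\xi)$. By \eqref{mu}, the space $E$ of Lemma \ref{Lhalf} consists of all $L_2(0,\infty)$-solutions of
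\[
\prod_jq_j(i\xi+\nu\partial_t)\,v=0 .
\]
In the same way, let $E_L(\nu,\xi)$ be the space of $L_2(0,\infty)$-solutions of $L_0(i\xi+\nu\partial_t)v=0$. It has dimension $p$ and is invariant under $Z$. The eigenvalues of $Z$ on it are the numbers $\lambda$ with $(\xi,\lambda)\in\Sigma_\nu$.

\begin{proposition}\label{Plow}
For every finite-dimensional space $F$, every $x_0\in\partial D$ and every $(\xi,\lambda)\in\Sigma_\nu$,
\[
\dist(X_M+F,K_p^\circ)\ge|B(\lambda)| .
\]
\end{proposition}

\begin{proof}
\textbf{(1)} Let $x_0=0$, and fix $\chi\in C_c^\infty(\R^n)$ with $\int_{\nu^\perp}|\chi|^2=1$. For a smooth function $v$ on $[0,\infty)$ which decays exponentially together with all its derivatives, put
\[
v_h(x)=h^{-(n+1)/4}\chi(x/\sqrt h)\,e^{i\xi\cdot x/h}\,v(d(x)/h).
\]
Rescaling the tangential variables by $\sqrt h$ and the distance $d$ by $h$, we see that $\langle v_h,w_h\rangle\to\langle v,w\rangle$ as $h\to0$. Also, $v_h$ tends weakly to zero.

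Let $A$ be an operator of order $m$ with smooth coefficients near $0$ and principal symbol $A_0$. On the support of $v_h$ we have $\nabla d=\nu+O(\sqrt h)$. The Leibniz rule therefore gives
\begin{equation}\label{wkb}
h^mAv_h=\bigl(A_0(0,i\xi+\nu\partial_t)v\bigr)_h+r_h,
\end{equation}
where $\|(d/h)^jr_h\|=O(\sqrt h)$ for every $j\ge0$.

\textbf{(2)} Take $v=e^{-\lambda t}$. By \eqref{wkb}, $\|d^{2p}Lv_h\|=O(\sqrt h)$. By Proposition \ref{Pell}, the projection $u_h$ of $v_h$ onto $X_L$ lies in $C^\infty(\overline D)$, and $\|u_h-v_h\|\to0$. In particular, $u_h/\|u_h\|$ lies in the unit ball of $\widetilde X_p$, and so in $K_p^\circ$.

\textbf{(3)} Let $\varphi\in C_c^\infty(0,\infty)$. For small $h$ the function $\varphi_h$ has compact support in the collar where no weight vanishes. Hence $h^{2M}P^*\varphi_h\perp X_M$. By \eqref{wkb} this function differs by $o(1)$ from $w_h$, where $w$ is a fixed nonzero multiple of $\prod_jq_j(i\xi+\nu\partial_t)\varphi$. Therefore
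\[
\liminf_{h\to0}\dist(u_h,X_M)\ge|\langle v,w\rangle|/\|w\| .
\]
The ordinary differential operator which defines $w$ is formally self-adjoint, so these functions $w$ are dense in $E^\perp$. By Lemma \ref{Lhalf}, the lower limit is at least $|B(\lambda)|\,\|v\|$.

Finally, $\overline{X_M}+F$ is the orthogonal sum of $\overline{X_M}$ and a finite-dimensional space. The projections of $u_h$ onto the latter tend to zero, so $F$ does not change the limit.
\end{proof}

For the opposite inequality put
\[
\gamma(P)=\sup_{x_0,\,\xi}\bigl\|B(Z)|_{E_L(\nu,\xi)}\bigr\| .
\]

\begin{proposition}\label{Pup}
Let $P=Q_M\cdots Q_1$, where the $Q_j$ have no lower order terms. For every orthonormal sequence $u_k$ in $X_L$,
\[
\limsup_{k\to\infty}\dist(u_k,X_P)\le\gamma(P).
\]
\end{proposition}

The proof is given in the Appendix. This proposition controls $K_p^\circ$ up to a compact set. One additional factor, with a suitable weight, takes care of the compact set.

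\begin{lemma}\label{Lextra}
For $P$ as in Proposition \ref{Pup} we have $\hd_{M+1,0}(K_p^\circ)\le\gamma(P)$.
\end{lemma}

\begin{proof}
\textbf{(1)} Let $\varepsilon>0$. There is a finite-dimensional subspace $F\subset X_L$ such that
\[
\dist(u,X_P)\le(\gamma(P)+\varepsilon)\|u\|\qquad\text{for }u\in X_L\ominus F .
\]
Otherwise we could construct an orthonormal sequence violating Proposition \ref{Pup}.

By Proposition \ref{Pell}, the projection of $K_p^\circ$ onto $X_L^\perp$ is bounded in $H^{2p}(D)$. So the projection of $K_p^\circ$ onto $F\oplus X_L^\perp$ is relatively compact in $L_2(D)$. Choose a finite $\varepsilon$-net $f_1,\dots,f_J\in C^\infty(\overline D)$ for it.

\textbf{(2)} Let $\delta>0$. Choose finitely many disjoint closed cubes $C_i\subset D$, smooth functions $0\le\chi_i\le1$ supported in $C_i$, and numbers $c_{ai}$, such that
\[
\Bigl\|Pf_a-\sum_ic_{ai}\chi_i\Bigr\|<\delta\qquad\text{for all }a .
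\]
Walsh's theorem \cite[Chapter 1]{Ga} states that a function harmonic near a compact set with connected complement is a uniform limit of harmonic polynomials on that set. So there are harmonic polynomials $h_a$ with $|h_a-c_{ai}|<\delta$ on $C_i$.

Put $\rho=\tau+\sum_i\chi_i$. If the constant $\tau>0$ is small enough, then $\|\rho h_a-Pf_a\|\le C\delta$ for all $a$, where $C$ depends only on $D$.

\textbf{(3)} Let $X_{M+1}$ be the First Kind space of $\Delta\rho^{-1}P$. Let $\mathcal G$ be the right inverse of $P$ from Section \ref{Sbvp}. The functions
\[
w_a=f_a+\mathcal G(\rho h_a-Pf_a)
\]
are smooth on $\overline D$ and satisfy $Pw_a=\rho h_a$. Hence $w_a\in X_{M+1}$, and $\|w_a-f_a\|<\varepsilon$ if $\delta$ is small.

The closure of $X_{M+1}$ also contains $X_P$, by Proposition \ref{Pell}. Therefore $\dist(X_{M+1},K_p^\circ)\le\gamma(P)+3\varepsilon$.
\end{proof}

\section{The widths of the truncated ellipsoid}\label{Srate}

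\begin{proof}[Proof of Theorem \ref{T2}]
Write $c=c(L)$.

\textbf{(1)} \emph{The lower bound.} Every unit vector $\nu$ is the inner normal at some point of $\partial D$. At that point, the maximum of $|B(\lambda)|$ over $\Sigma_\nu$ is at least the $M$-th power of the infimum in \eqref{c}. Proposition \ref{Plow} and the supremum over $\nu$ give item 1.

Next, take $m=1$ and the Euclidean form in \eqref{c}. This gives $c\le\max|\lambda-1|/|\lambda+1|$, where $\lambda$ runs over a compact subset of the right half-plane. So $c<1$.

\textbf{(2)} \emph{The upper bound.} Fix $c'\in(c,1)$. For each $\nu$ there is a finite family of forms for which the maximum in \eqref{c} is less than $c'$. This inequality persists under small changes of $\nu$ and $\lambda$. Repeating a family does not change the maximum, so finitely many families can be given a common length.

By compactness we obtain an open cover $\Omega_1,\dots,\Omega_I$ of the unit sphere, numbers $m$ and $\delta>0$, and forms $q_{i,1},\dots,q_{i,m}$ for each $i$, such that
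\begin{equation}\label{block}
\prod_{a=1}^m\left|\frac{\lambda-\mu_{q_{i,a}}(\nu,\xi)}{\lambda+\bar\mu_{q_{i,a}}(\nu,\xi)}\right|\le(c')^m
\end{equation}
whenever $\nu\in\Omega_i$, $(\xi,\lambda_0)\in\Sigma_\nu$ and $|\lambda-\lambda_0|\le\delta$. We take $\delta$ so small that all these $\lambda$ have positive real part.

We now join these families along the boundary. Let $\theta_1,\dots,\theta_I$ be a smooth partition of unity on $\overline D$ such that the normal at $x\in\partial D$ lies in $\Omega_i$ whenever $\theta_i(x)>0$. Put $s_0=0$ and $s_i=\theta_1+\dots+\theta_i$. Let $\sigma$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,-1]$ and $\sigma=1$ on $[0,\infty)$. For $1\le l\le k$ and $1\le a\le m$ define
\[
Q_{l,a}=\sum_{i=1}^I\bigl[\sigma(ks_i(x)-l)-\sigma(ks_{i-1}(x)-l)\bigr]\,q_{i,a}(\partial).
\]
The brackets are nonnegative and sum to $1$, so these operators are uniformly elliptic. Given a large $M$, put $k=\lfloor M/m\rfloor$. Let $P$ be the product of all $Q_{l,a}$ and of $M-km$ Laplacians.

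Fix $x_0\in\partial D$. For all but at most $I$ values of $l$, none of the numbers $ks_i(x_0)-l$ lies in $(-1,0)$. For such an $l$ exactly one bracket equals $1$, and its index $i$ satisfies $\theta_i(x_0)>0$. So \eqref{block} applies to at least $k-I$ blocks of factors of $B$. The remaining factors have modulus at most $1$. Hence
\[
|B|\le(c')^{m(k-I)}
\]
on the closed $\delta$-neighbourhood of the spectrum of $Z$ on $E_L(\nu,\xi)$.

The spaces $E_L(\nu,\xi)$ form a continuous family over a compact set, so $Z$ is uniformly bounded on them. Its resolvent is therefore at most $C\delta^{-p}$ on the boundary of this neighbourhood. Cauchy's formula gives
\[
\gamma(P)\le C_\delta\,(c')^{m(k-I)},
\]
with $C_\delta$ independent of $M$. By Lemma \ref{Lextra}, $\limsup\hd_{M,0}(K_p^\circ)^{1/M}\le c'$. Since $c^M\le\hd_{M,N}\le\hd_{M,0}$, item 2 follows.

\textbf{(3)} \emph{When $c$ vanishes.} Suppose that $L_0$ is a product of real quadratic forms. These are definite, by ellipticity. Using them in \eqref{c} gives $c=0$.

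Otherwise $L_0$ has a factor $g$ of degree $e>2$ which is irreducible over $\R$. Fix $\nu$. For a real quadratic form $q\ne0$ and $\xi\in\nu^\perp$ put
\[
\Phi_q(\xi)=\prod_\lambda q(i\xi-\lambda\nu),
\]
where $\lambda$ runs over the $e$ roots of $g(i\xi-\lambda\nu)$. As $g(\nu)\ne0$, this resultant is a homogeneous polynomial in $\xi$ of degree $2e$, and it depends continuously on $q$. It is not identically zero, because $g$ and $q$ are coprime. By compactness there is $\kappa>0$ with
\[
\max_{|\xi|=1}|\Phi_q(\xi)|\ge\kappa\qquad\text{whenever }\|q\|=1 .
\]

We use the Gelfond--Mahler inequality \cite{Ma}. For homogeneous polynomials in a fixed number of variables, with the maximum norm on the unit sphere, it gives $\prod_j\|\Phi_j\|\le C^{\sum\deg\Phi_j}\|\prod_j\Phi_j\|$. So for any positive definite forms $q_1,\dots,q_m$ of norm $1$ there is a unit vector $\xi$ with $\prod_j|\Phi_{q_j}(\xi)|\ge\kappa_1^m$. Here $\kappa_1>0$ does not depend on $m$ or on the forms.

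The roots of $g$ occur in pairs $\lambda,-\bar\lambda$, and $|q_j(i\xi-\lambda\nu)|$ takes the same value at both. Hence there is $(\xi,\lambda)\in\Sigma_\nu$ with
\[
\prod_j|q_j(i\xi-\lambda\nu)|\ge\kappa_1^{m/e}.
\]
By \eqref{mu} we have $q(\nu)|\mu_q|^2=q(\xi)$, and therefore
\[
\left|\frac{\lambda-\mu_q}{\lambda+\bar\mu_q}\right|
=\frac{|q(i\xi-\lambda\nu)|}{q(\nu)|\lambda+\bar\mu_q|^2}
\ge\frac{|q(i\xi-\lambda\nu)|}{2q(\nu)|\lambda|^2+2q(\xi)} .
\]
The last denominator is at most a constant $C$ when $\|q\|=1$ and $(\xi,\lambda)\in\Sigma_\nu$. Normalizing $q$ does not change $\mu_q$. We conclude that $c\ge\kappa_1^{1/e}/C>0$.
\end{proof}

\begin{remark}
The two theorems detect different obstructions. For $L=\partial_1^4+\partial_2^4+\partial_3^4$ in $\R^3$ the principal symbol is irreducible, so $0<c(L)<1$. For $L=\Delta^2+\partial_1$ we have $\gamma(\Delta^2)=0$, and Lemma \ref{Lextra} gives $\hd_{3,0}(K_2^\circ)=0$. In both cases all widths of $K_2^*$ are infinite.
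\end{remark}

\section{Appendix}

\subsection{Proof of Proposition \ref{Pup}}

\begin{proof}
Write $\gamma=\gamma(P)$.

\textbf{(1)} \emph{The half-space.} Fix $x_0\in\partial D$ with inner normal $\nu$, and put $H=\{x\cdot\nu>0\}$. Let $P_0$ be the principal part of $P$ frozen at $x_0$. Let $X^0$ be the space of $L_2(H)$-solutions of $L_0v=0$.

Take $v\in X^0$ and $\phi\in H_0^{2M}(H)$, and apply the Fourier transform along $\nu^\perp$. For almost every $\xi$, the transform of $v$ solves the ordinary differential equation of $L_0$. The transform of $P_0\phi$ is orthogonal to all $L_2$-solutions of the equation of $P_0$. Scaling reduces each fibre to $|\xi|=1$, where Lemma \ref{Lhalf} applies. Thus $|\langle v,P_0\phi\rangle|\le\gamma\|v\|\|P_0\phi\|$. For arbitrary $v\in L_2(H)$ it follows that
\begin{equation}\label{hs}
|\langle v,P_0\phi\rangle|\le\bigl(\gamma\|v\|+\dist(v,X^0)\bigr)\|P_0\phi\| .
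\end{equation}

\textbf{(2)} \emph{Localization.} Write the projection of $u_k$ onto $X_P^\perp$ as $P^*\varphi_k$. By Proposition \ref{Pell}, $\varphi_k$ tends to zero weakly in $H_0^{2M}(D)$, and hence strongly in $H^{2M-1}(D)$.

Choose finitely many real smooth functions $\chi_i$ with $\sum\chi_i^2=1$ on $\overline D$. We require each to be supported either inside $D$, or in a ball of small radius $r$ centred on $\partial D$. The commutators $[P^*,\chi_i]$ have order at most $2M-1$. So, as $k\to\infty$,
\begin{align}
\|P^*\varphi_k\|^2=\langle u_k,P^*\varphi_k\rangle&=\sum_i\langle\chi_iu_k,P^*(\chi_i\varphi_k)\rangle+o(1),\label{l1}\\
\sum_i\|P^*(\chi_i\varphi_k)\|^2&=\|P^*\varphi_k\|^2+o(1).\label{l2}
\end{align}
By interior regularity, $u_k\to0$ on compact subsets of $D$. Thus only the boundary terms contribute to \eqref{l1}.

\textbf{(3)} \emph{A boundary term.} Let $\chi=\chi_i$ belong to a ball centred at $x_0$. Put $v_k=\chi u_k$ and $\phi_k=\chi\varphi_k$. Write $\partial D$ as a graph over its tangent plane at $x_0$, and straighten it by the corresponding shear, which preserves volume.

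In the new coordinates, $L^*-L_0$ and $P^*-P_0$ have top order coefficients of size $O(r)$ on the ball. The constants $C$ below do not depend on $r$, $i$ or $k$. By the ellipticity of $P_0$,
\begin{equation}\label{l3}
\|P^*\phi_k-P_0\phi_k\|\le Cr\|P_0\phi_k\|+o(1).
\end{equation}

Next, $\dist(v_k,X^0)$ is the supremum of $|\langle u_k,\chi L_0\psi\rangle|$ over $\psi\in C_c^\infty(H)$ with $\|L_0\psi\|=1$. The derivatives of order $2p$ of such $\psi$ are bounded in $L_2(H)$. Since $\psi$ vanishes near $\partial H$, these functions are bounded in $H^{2p}$ on bounded subsets of $H$. We can therefore write
\[
\chi L_0\psi=L^*(\chi\psi)+\chi g_1+g_2 .
\]
Here $g_1$ collects the top order terms of $L_0-L^*$, so that $\|g_1\|\le Cr$ on the ball. The term $g_2$ contains only derivatives of $\psi$ of order less than $2p$, so it stays in a compact subset of $L_2$.

The first term is orthogonal to $u_k$. Also $\langle u_k,g_2\rangle\to0$ uniformly in $\psi$. Hence
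\begin{equation}\label{l4}
\dist(v_k,X^0)\le Cr\|v_k\|+o(1).
\end{equation}

\textbf{(4)} For small $r$, the estimates \eqref{hs}, \eqref{l3} and \eqref{l4} give
\[
|\langle v_k,P^*\phi_k\rangle|\le(\gamma+Cr)\|v_k\|\|P^*\phi_k\|+o(1).
\]
Sum over $i$ and use the Cauchy--Schwarz inequality, together with \eqref{l1}, \eqref{l2} and $\sum_i\|\chi_iu_k\|^2=1$. We obtain
\[
\|P^*\varphi_k\|^2\le(\gamma+Cr)\|P^*\varphi_k\|+o(1).
\]
Since $\|P^*\varphi_k\|=\dist(u_k,X_P)$ and $r$ is arbitrarily small, the proposition follows.
\end{proof}

\section{Some open problems}

\begin{enumerate}
\item Theorem \ref{T1} does not cover real operators such as $\Delta^2+1$, whose irreducible factors are quadratic but not real. For which of these operators do \emph{real} factors $Q_j$ give finite widths of $K_p^*$?

\item Can the second order factors in Theorem \ref{T1} be replaced by factors of any order below the degree of the irreducible factor? Our proof uses order two to produce the bounded frames.

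\item Formula \eqref{c} is variational. It would be of interest to evaluate it for $\partial_1^4+\partial_2^4+\partial_3^4$, and to find the limit distribution of the extremal forms $q_j$.
\end{enumerate}

\end{document}
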